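\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\bm b}
\newcommand{\bn}{\bm n}
\newcommand{\Lop}{\mathcal L}
\newcommand{\Rop}{\mathcal R}
\newcommand{\V}{\mathcal V}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\title[P\'eclet-Uniform Training of PINNs]{P\'eclet-Uniform Training of PINNs for Convection-Diffusion Equations: the Sharp Role of the Interior Exponent}
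\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which $L^\gamma$ residual losses, $1\le\gamma\le2$, lead to the solution of a convection-diffusion problem uniformly in the diffusion coefficient $\eps$. When the outflow layer is unresolved the loss stays bounded away from zero, so estimates of the error by the loss give no information. We prove instead that every approximately stationary trial function has error $O(\gamma-1)$, uniformly in $\eps\in(0,1]$, and that this order is attained whenever the layer is unresolved. The result holds on smooth level-set domains in any dimension, with no condition at characteristic points. For networks with a spatially varying output layer, $m$ steps of projected stochastic gradient descent from any initialisation have worst-case error comparable to $\gamma-1$, up to a term $m^{-\beta}$. Hence the mean-squared loss does not converge uniformly, the recently proposed exponent $\gamma=1+1/\log m$ converges at the exact rate $1/\log m$, and $\gamma=1$ converges algebraically. For $\eps=0$ we prove that $L^1$ finite element minimisation selects the viscosity solution in every dimension, with the optimal rate $h$ for constant transversal convection on convex polytopes.
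\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

For small $\eps$, the solution $u_\eps$ of
\begin{equation}\label{eq:cdr}
 \Lop_\eps u:=-\eps\Delta u+\bb\cdot\nabla u+cu=f\quad\text{in }\Omega,
 \qquad u=g\quad\text{on }\partial\Omega,
\end{equation}
typically has a layer of width $\eps$ at the outflow boundary~\cite{rst}. Physics-informed neural networks (PINNs)~\cite{raissi} minimise a sampled norm of the residual, and they are known to be unreliable when convection is strong~\cite{krish}. Singh~\cite{singh} recently replaced the mean-squared residual by an $L^\gamma$ norm with $\gamma=1+1/\log m$, where $m$ is the number of collocation points. The experiments there suggest that the interior exponent decides whether training succeeds. The accompanying error bound does not account for this. It holds equally for $\gamma=2$, its constant grows like $\eps^{-1}$, and it makes no statement about training. An $\eps$-uniform theory is left open.

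A better stability constant would not settle the question. A trial function that satisfies the boundary condition without resolving the layer has a residual bounded away from zero in $L^1$, and hence in every $L^\gamma$; see \eqref{eq:trace}. One has to locate the stationary points of a loss which is not small. That is the purpose of this paper.

\subsection{Prior work and the open question}\leavevmode

\textbf{Consistent losses.}
Bonito, DeVore, Petrova and Siegel~\cite{bdps} constructed discrete losses that control the $H^1$ error for the Poisson problem on a cube, up to the optimal recovery rate. Singh extended this approach to level-set domains~\cite{singh0} and to \eqref{eq:cdr}~\cite{singh}. These bounds are informative once the loss is small.

\textbf{Residual minimisation in $L^1$.}
This idea goes back to Lavery~\cite{lavery}. Guermond~\cite{guermond} observed numerically that $L^1$ finite element minimisers for transport equations approach the viscosity solution even when Dirichlet data are also imposed at the outflow. Guermond and Popov~\cite{gp} proved this in one dimension for piecewise linear elements; see also~\cite{gmp}. Methods in dual norms with exponents close to one were developed in~\cite{hrz,storn}, where the behaviour at unresolved layers is studied numerically. We know of no proof of the selection property for linear transport in several dimensions, and of none that is uniform in $\eps>0$.

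\textbf{Stationary points and training.}
Nie{\ss}en and M\"uller~\cite{nm} analyse projected gradient descent for the Poisson problem, where the loss can be made small. Esteve-Yag\"ue, Tsai and Osher~\cite{eto} characterise critical points of least-squares losses, and show that minimising sequences for a transonic conservation law converge to a wrong limit. The preprint~\cite{smear} computes the $L^p$ residual along a one-parameter family of smeared shocks.

\textbf{The open question.}
None of these works determines for which $\gamma$ training approaches $u_\eps$ at a cost independent of $\eps$, or how large the error is for the other exponents.

\subsection{Contributions}

We assume $c>0$ and $c-\dv\bb>0$. For divergence-free fields this is the hypothesis of~\cite{singh}.

\begin{enumerate}
\item \textbf{A two-sided bound at stationary points.}
Let $G_M(v)$ be the largest decrease of the loss obtainable by multiplying $v$ by a smooth cutoff and adding a smooth function, both of size at most $M$. Theorem~\ref{thm:main} states that every trial function satisfies
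\[
 \norm{v-u_\eps}_{L^\gamma}^\gamma\le C\bigl(\gamma-1+G_M(v)+M^{-\alpha}\bigr),
\]
with $C,\alpha>0$ independent of $\eps$, $\gamma$ and $v$. No bound on the derivatives of $v$ is required, so unresolved, partly resolved and resolved layers are all covered. If the layer is unresolved, a lower bound of order $\gamma-1$ holds as well.

\item \textbf{Sharp P\'eclet-uniform convergence of training.}
For a network with a spatially varying output layer, the result $v_m$ of $m$ stochastic gradient steps satisfies, when a layer is present,
\[
 c_*(\gamma-1)-Cm^{-\beta}\le\sup_{0<\eps\le1}\E\norm{v_m-u_\eps}_{L^\gamma}^\gamma
 \le C(\gamma-1+m^{-\beta})
\]
for every initialisation (Theorem~\ref{thm:sgd}). No hyperparameter depends on $\eps$, and the location of the layer is not used. This confirms that the interior exponent is decisive, and shows that $\gamma=1$ should be preferred to $1+1/\log m$.

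\item \textbf{$L^1$ selection in all dimensions.}
We prove the selection property observed in~\cite{guermond} on every bounded open set and for every convergent family of conforming spaces (Theorem~\ref{thm:select}). For constant transversal convection on a convex polytope we obtain the optimal rate on general shape-regular meshes (Theorem~\ref{thm:fem}).
\end{enumerate}

The main new tool is the descent inequality of Proposition~\ref{prop:descent}. It compares $v$ with a function that keeps the layer of $v$, whatever its shape, and corrects $v$ elsewhere. The layer therefore never has to be approximated.

\subsection{Outline}

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:loss} defines the losses and the algorithm. Section~\ref{sec:analysis} contains the error analysis. Section~\ref{sec:fem} treats finite elements, and Section~\ref{sec:end} discusses the scope of the results.

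\section{Problem Formulation}\label{sec:problem}

\subsection{The equation on a level-set domain}

Let $d\ge2$ and let $\Omega=\{\varphi<0\}\subset\R^d$ be bounded, where $\varphi\in C^\infty(\R^d)$ and $\nabla\varphi\ne0$ on $\{\varphi=0\}$. After scaling, and changing $\varphi$ away from $\bar\Omega$, we have $\varphi=3$ outside a compact subset of $Q=(-1,1)^d$. We regard $Q$ as a period cell of the torus $\T=\R^d/(2\mathbb Z)^d$.

The data $\bb,c,f,g$ are smooth on $\bar\Omega$ and independent of $\eps$. We assume that, for some $\kappa\in(0,1]$,
\begin{equation}\label{eq:coer}
 c\ge\kappa,\qquad c-\dv\bb\ge\kappa\qquad\text{on }\bar\Omega.
\end{equation}
We extend the data to bounded functions on $\R^d$ with bounded derivatives. Decreasing $\kappa$ if necessary, we keep $c\ge\kappa$ everywhere. The field $\bb$ may vanish, have closed orbits, or be tangent to $\partial\Omega$ on an arbitrary set.

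Subtracting $g$ changes the right-hand side to $(f-\Lop_0g)+\eps\Delta g$. From now on we therefore take $g=0$ and write the right-hand side as $f_\eps=f+\eps f_1$. Trial functions belong to
\[
 \V=\{v\in C^2(\bar\Omega):v=0\text{ on }\partial\Omega\}.
\]
The maximum principle and Schauder estimates on balls of radius $\eps$ give
\begin{equation}\label{eq:schauder}
 \norm{u_\eps}_{C^k(\bar\Omega)}\le C_k\eps^{-k},\qquad k\ge0,\quad 0<\eps\le1.
\end{equation}

We write $\norm{\cdot}_\gamma$ for the norm of $L^\gamma(\Omega)$, and unmarked integrals are over $\Omega$. The $C^k$ norm is the largest supremum of a derivative of order at most $k$. Constants may depend on $\varphi$ and the data. They never depend on $\eps\in(0,1]$, on $\gamma\in[1,2]$, on the trial function, or on the parameters $\delta,M,m,h$ below.

\subsection{The reduced solution}

Let $\bn$ be the outer normal and $\Gamma_\pm=\{x\in\partial\Omega:\pm\bb\cdot\bn>0\}$. Let $Y_t$ be the flow of $\bb$, and let $\tau_\pm(x)=\inf\{t>0:Y_{\pm t}x\notin\Omega\}\in[0,\infty]$. The reduced, or viscosity, solution is
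\begin{equation}\label{eq:u0}
 u_0(x)=\int_0^{\tau_-(x)}\exp\Bigl(-\int_0^tc(Y_{-r}x)\,dr\Bigr)f(Y_{-t}x)\,dt,
 \qquad x\in\bar\Omega.
\end{equation}
It is bounded, solves $\Lop_0u_0=f$ along streamlines, and vanishes on $\Gamma_-$. The convergence $u_\eps\to u_0$ is classical~\cite{bardos}; we obtain it with a rate in \eqref{eq:vanish}.

\begin{definition}
A \emph{layer is present} if $u_0\neq0$ on a subset of $\Gamma_+$ of positive surface measure.
\end{definition}

In that case
\begin{equation}\label{eq:J}
 J_\gamma:=\int_{\Gamma_+}|u_0|^\gamma\,\bb\cdot\bn
\end{equation}
lies between two positive constants for $\gamma\in[1,2]$.

\subsection{Collocation data}

Given a budget $m$, points are drawn from a probability measure $\mu$. This is either the uniform measure on $\Omega$ or, for $m$ large enough, the uniform measure on the cut grid $\Omega\cap m^{-1/d}\mathbb Z^d$. The cells meeting $\partial\Omega$ have total volume $O(m^{-1/d})$, so in both cases
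\begin{equation}\label{eq:quad}
 \Bigl|\,|\Omega|\int w\,d\mu-\int w\,dx\Bigr|\le Cm^{-1/d}\norm{w}_{W^{1,\infty}(Q)}.
\end{equation}

\section{The $L^\gamma$ Loss Family}\label{sec:loss}

\subsection{Loss functionals and stationarity}

Fix an integer $s>d/2+3$.

\begin{definition}[Loss and stationarity gap]
For $v\in\V$ put
\[
 \Rop(v)=\Lop_\eps v-f_\eps,\qquad L_\gamma(v)=\int|\Rop(v)|^\gamma .
\]
For $M\ge1$, let $\mathcal A_M$ be the set of pairs $(\psi,\chi)$ of functions on $\T$ with $0\le\psi\le1$ and $\norm{\psi}_{C^s},\norm{\chi}_{C^s}\le M$. The \emph{stationarity gap} of $v$ is
\[
 G_M(v)=\sup_{(\psi,\chi)\in\mathcal A_M}
 \Bigl[L_\gamma(v)-L_\gamma\bigl((1-\psi)v+\varphi\chi\bigr)\Bigr].
\]
\end{definition}

The pairs $(0,0)$ and $(1,0)$ show that
\begin{equation}\label{eq:LG}
 G_M(v)\ge0,\qquad L_\gamma(v)\le L_\gamma(0)+G_M(v)\le C+G_M(v).
\end{equation}
Since $L_\gamma$ is convex, $G_M(v)$ is at most the largest rate of decrease of $L_\gamma$ at $v$ in the directions $\varphi\chi-\psi v$. It is thus controlled by first-order information, and it can be small while the loss is of order one.

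\begin{remark}[Where $\gamma-1$ comes from]
Consider $v'+v=1$ on $(0,1)$ with $v(0)=v(1)=0$. The attainable residuals $R$ are those with $\int_0^1e^xR\,dx=1-e$. For $\gamma>1$, H\"older's inequality shows that the one of least $L^\gamma$ norm is a multiple of $e^{x/(\gamma-1)}$. The loss thus creates an artificial layer of width $\gamma-1$.
\end{remark}

\begin{remark}[Boundary penalties]
We impose the boundary condition exactly, as in~\cite{lagaris}. The unsquared trace penalty of~\cite{bdps} enforces the same constraint with a weight independent of $\eps$. Indeed, let $v$ be smooth and let $v_{\rm b}$ be the harmonic extension of its trace. Then $\norm{\Lop_\eps v_{\rm b}}_\gamma=\norm{\Lop_0v_{\rm b}}_\gamma\le\lambda_0\norm{v}_{H^{1/2}(\partial\Omega)}$ for a constant $\lambda_0$. If $\lambda>\lambda_0$, replacing $v$ by $v-v_{\rm b}\in\V$ lowers $\norm{\Rop(v)}_\gamma+\lambda\norm{v}_{H^{1/2}(\partial\Omega)}$ by at least $(\lambda-\lambda_0)\norm{v}_{H^{1/2}(\partial\Omega)}$.
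\end{remark}

\subsection{Network architecture and training}\label{sec:net}

Let $N(x;\theta)$, $\theta\in\R^k$, be a smooth function each of whose derivatives is bounded for $x\in\bar Q$ by a polynomial in $|\theta|$. Any $\tanh$ network of fixed depth and width qualifies, and so does $N=0$. We let the weight and bias of its output depend on $x$:
\begin{equation}\label{eq:net}
 v_\Theta(x)=\varphi(x)\bigl(A(x)N(x;\theta)+B(x)\bigr),\qquad\Theta=(\theta,A,B).
\end{equation}
Here $A$ and $B$ are trigonometric polynomials on $\T$ of degree at most $n=\lceil m^{1/d}\rceil$ in each variable, so there are $O(m)$ parameters. Put $h=m^{-\omega}$ for a small fixed $\omega>0$, and
\[
 \norm{A}_{s,h}^2=\sum_{|\nu|\le s}h^{2|\nu|}\norm{\partial^\nu A}_{L^2(\T)}^2 .
\]
The real Fourier basis is orthogonal for this norm. The trainable parameters of $A$ and $B$ are their coefficients in the normalised basis. The parameter set is a product of three Euclidean balls,
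\[
 \mathcal P=\{\Theta:\ |\theta|\le h^{-1},\ \norm{A}_{s,h}\le h^{-1},\ \norm{B}_{s,h}\le h^{-1}\}.
\]
With $R(x,\Theta)=\Rop(v_\Theta)(x)$ and $\sgn0=0$, the training objective and its stochastic gradient are
\[
 F(\Theta)=|\Omega|\int|R(x,\Theta)|^\gamma\,d\mu(x),\qquad
 Z(x,\Theta)=\gamma|\Omega|\,|R|^{\gamma-1}\sgn(R)\,\nabla_\Theta R .
\]

\begin{algorithm}[ht]
\caption{Projected stochastic gradient descent for the $L^\gamma$ loss}\label{alg}
\begin{algorithmic}[1]
\Require budget $m$, exponent $\gamma\in[1,2]$, any $\Theta_0\in\mathcal P$
\For{$j=0,\dots,m-1$}
 \State draw $x_j$ from $\mu$, independently of the past
 \State $\Theta_{j+1}\gets$ Euclidean projection of $\Theta_j-m^{-1/2}Z(x_j,\Theta_j)$ onto $\mathcal P$
\EndFor
\State \Return $v_m=v_{\Theta_j}$, with $j$ drawn uniformly from $\{0,\dots,m-1\}$
\end{algorithmic}
\end{algorithm}

\section{Error Analysis}\label{sec:analysis}

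Section~\ref{sec:stab} gives stability estimates that remain valid at $\gamma=1$. Section~\ref{sec:cut} constructs a cutoff at the outflow boundary and a smooth substitute for $u_0$. These yield the descent inequality in Section~\ref{sec:descent} and the error floor in Section~\ref{sec:floor}. Section~\ref{sec:main} combines the two, and Section~\ref{sec:train} applies the result to Algorithm~\ref{alg}.

\subsection{Continuous stability}\label{sec:stab}

We use the convention $|e|^0=1$. By \eqref{eq:coer} we have $\gamma c-\dv\bb\ge\gamma\kappa$. The divergence theorem applied to $\bb|e|^\gamma$ therefore gives, for every Lipschitz function $e$,
\begin{equation}\label{eq:green}
 \int_{\partial\Omega}|e|^\gamma\,\bb\cdot\bn+\gamma\kappa\int|e|^\gamma
 \le\gamma\int|e|^{\gamma-1}|\Lop_0e|.
\end{equation}
The first estimate below is a standard inequality of Kato type. The gradient bound adapts the method of Boccardo and Gallou\"et~\cite{bg}.

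\begin{proposition}[Stability]\label{prop:stab}
Let $e\in\V$ and $0\le\xi\in C^2(\bar\Omega)$. Then
\begin{gather}
 \int(\gamma\kappa\xi-\bb\cdot\nabla\xi-\eps\Delta\xi)|e|^\gamma
 \le\gamma\int\xi|e|^{\gamma-1}|\Lop_\eps e|,\label{eq:kato}\\
 \kappa\norm{e}_\gamma\le\norm{\Lop_\eps e}_\gamma,\qquad
 \eps\norm{\nabla e}_\gamma\le C\eps^{1/3}\norm{\Lop_\eps e}_\gamma.\label{eq:stab}
\end{gather}
\end{proposition}

\begin{proof}
Let $\Phi\in C^2(\R)$ be even and convex with $\Phi(0)=0$. Then $\Phi(e)$ and its gradient vanish on $\partial\Omega$. Since $t\Phi'(t)\ge\Phi(t)\ge0$, \eqref{eq:coer} gives $ce\Phi'(e)-\Phi(e)\dv\bb\ge\kappa e\Phi'(e)$. Integration by parts yields
\begin{equation}\label{eq:Phi}
 \int\xi\Phi'(e)\Lop_\eps e\ge\eps\int\xi\Phi''(e)|\nabla e|^2
 -\int(\bb\cdot\nabla\xi+\eps\Delta\xi)\Phi(e)+\kappa\int\xi e\Phi'(e).
\end{equation}
Take $\Phi(t)=(t^2+r^2)^{\gamma/2}-r^\gamma$ and let $r\downarrow0$ to obtain \eqref{eq:kato}. The first bound in \eqref{eq:stab} follows with $\xi=1$ and H\"older's inequality.

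For the second bound take $\xi=1$ in \eqref{eq:Phi}. The choice $\Phi(t)=t^2$ gives $\eps\norm{\nabla e}_2\le C\eps^{1/2}\norm{\Lop_\eps e}_2$. Next normalise $\norm{\Lop_\eps e}_1=1$, put $\iota=1/(2d)$, and choose $\Phi''(t)=(1+|t|)^{-1-\iota}$, so that $|\Phi'|\le2d$. By \eqref{eq:Phi} and the Cauchy--Schwarz inequality,
\[
 \norm{\nabla e}_1^2\le\frac{2d}{\eps}\int(1+|e|)^{1+\iota}.
\]
The H\"older and Sobolev inequalities, with $\norm e_1\le1/\kappa$, give
\[
 \int|e|^{1+\iota}\le\norm{e}_1^{1/2+\iota}\norm{e}_{d/(d-1)}^{1/2}\le C\norm{\nabla e}_1^{1/2}.
\]
Thus $\norm{\nabla e}_1^2\le C\eps^{-1}(1+\norm{\nabla e}_1^{1/2})$, and $\norm{\nabla e}_1\le C\eps^{-2/3}$. Smooth right-hand sides are dense and have solutions in $\V$. Hence $\eps\nabla\Lop_\eps^{-1}$ has norm at most $C\eps^{1/3}$ on both $L^1$ and $L^2$, and the Riesz--Thorin theorem completes the proof.
\end{proof}

\subsection{An outflow cutoff and a smooth outer solution}\label{sec:cut}

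Let $0<\delta\le1$. We call a family of smooth functions \emph{tame} if for each $k$ its $C^k$ norm is at most $C_k\delta^{-C_k}$. Fix a smooth nondecreasing function $\zeta$ with $\zeta=0$ on $(-\infty,1]$, $\zeta=1$ on $[2,\infty]$ and $\zeta'\le2$. Put
\[
 a=\bb\cdot\nabla\varphi,\qquad K=8\bigl(1+\sup\nolimits_{\R^d}|\bb\cdot\nabla a|\bigr),\qquad
 S=\{-2\delta^2\le\varphi\le0\}.
\]
On $\partial\Omega$ we have $a=|\nabla\varphi|\,\bb\cdot\bn$. Also $|\{-t\le\varphi\le0\}|\le Ct$, so $|S|\le C\delta^2$. We split the strip into
\[
 S_+=S\cap\{a\ge(K+2)\delta\},\qquad S_-=S\setminus S_+ .
\]
Weights that decrease along the flow are familiar from local estimates for streamline diffusion~\cite{jnp}. We need one that stays monotone at characteristic points.

\begin{proposition}[Outflow cutoff]\label{prop:cut}
There are tame functions $\psi\in C_c^\infty(Q)$ and $\xi\in C^\infty(\bar\Omega)$ such that $0\le\psi\le1$, $\psi=0$ on $S_+$, $|\Omega\cap\{\psi<1\}|\le C\delta$, and
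\begin{equation}\label{eq:cut}
 0\le q:=-\bb\cdot\nabla\psi\le3/\delta,\qquad
 0\le\xi\le4\delta,\qquad-\bb\cdot\nabla\xi\ge1-\psi\qquad\text{on }\bar\Omega.
\end{equation}
\end{proposition}

\begin{proof}
On $\{\varphi<4\delta^2\}$ define
\[
 \eta=\frac{K\delta^2-\varphi}{\delta a}\quad\text{if }a>0,\qquad\eta=\infty\quad\text{if }a\le0,
\]
and set
\[
 \psi=\zeta(\eta)\bigl(1-\zeta(\varphi/\delta^2)\bigr),\qquad
 \xi=2\delta\int_0^\eta(1-\zeta(t))\,dt .
\]
Extend $\psi$ by zero. The inequality $\eta\le2$ forces $a\ge2\delta$, so both functions are smooth and tame.

On $\bar\Omega$ we have $\psi=\zeta(\eta)$. On $S_+$ we have $\eta\le1$, so $\psi=0$ there. On $\bar\Omega\cap\{\eta\le2\}$ we have $-\varphi\le2\delta a\le C\delta$, which gives the measure bound. On the same set $a\ge K\delta/2$, and therefore
\[
 -\bb\cdot\nabla\eta=\frac1\delta+\eta\,\frac{\bb\cdot\nabla a}{a}
 \in\Bigl[\frac1{2\delta},\frac3{2\delta}\Bigr].
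\]
The chain rule now gives \eqref{eq:cut}.
\end{proof}

The function $u_0$ can be discontinuous. We smooth it by replacing the inflow condition with strong absorption outside $\Omega$.

\begin{proposition}[Smooth outer solution]\label{prop:outer}
There is a tame function $U=U_\delta$ such that
\begin{gather}
 |U|\le C\ \text{ and }\ |\Lop_0U-f|\le C\delta\ \text{ on }\bar\Omega,
 \qquad|aU|\le C\delta\ \text{ on }S_-,\label{eq:U}\\
 \norm{U-u_0}_1+\int_{\partial\Omega}|U-u_0|\,|\bb\cdot\bn|\le C\delta.\label{eq:Uu0}
\end{gather}
\end{proposition}

\begin{proof}
Let $\sigma=\delta^{-2}\zeta(\varphi/\delta^2)$, which vanishes on $\bar\Omega$, and let $T=\kappa^{-1}\log(1/\delta)$. Define
\[
 W(t,x)=\exp\Bigl(-\int_0^t(c+\sigma)(Y_{-r}x)\,dr\Bigr)f(Y_{-t}x),\qquad
 U(x)=\int_0^TW(t,x)\,dt .
\]
Derivatives of $Y_{-t}$ of order $k\ge1$ are bounded by $C_ke^{C_kt}$, so $U$ is tame. We have $|W|\le Ce^{-\kappa t}$ and $\partial_tW+(\Lop_0+\sigma)W=0$. Hence $|U|\le C$, and $\Lop_0U-f=-W(T,\cdot)=O(\delta)$ on $\bar\Omega$.

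Let $x\in S_-$. If $|a(x)|\le(K+2)\delta$, then $|aU|\le C\delta$ at $x$. Otherwise $a(x)<-(K+2)\delta$, and Taylor's formula gives
\[
 \varphi(Y_{-t}x)\ge-2\delta^2+(K+2)\delta t-Kt^2/16\ge2\delta^2
 \qquad(\delta\le t\le2\delta).
\]
Thus $|W(t,x)|\le Ce^{-1/\delta}e^{-\kappa t}$ for $t\ge2\delta$, and $|U(x)|\le C\delta$. This proves \eqref{eq:U}.

Apply \eqref{eq:green} with $\gamma=1$ to $U_\delta-U_{\delta'}$, where $\delta'\le\delta$. By \eqref{eq:U} for both parameters, the right-hand side and the integral over $\Gamma_-$ are $O(\delta)$. This gives \eqref{eq:Uu0} with $U_{\delta'}$ in place of $u_0$. It remains to show that $U_{\delta'}\to u_0$ almost everywhere in $\Omega$ and on $\Gamma_\pm$.

The orbits through boundary points with $\bb\cdot\bn=0$ form the set of critical values of the map $(t,z)\mapsto Y_tz$ on $\R\times\partial\Omega$. This set is null by Sard's theorem. Being invariant under the flow, it also meets $\Gamma_\pm$ in a set of surface measure zero. From any other point $x$, the backward orbit either stays in $\Omega$ or enters $\{\varphi>0\}$ immediately after time $\tau_-(x)$. As $\delta'\to0$, the integral $\int_0^t\sigma(Y_{-r}x)\,dr$ therefore tends to infinity for $t>\tau_-(x)$, while it vanishes for $t\le\tau_-(x)$. Dominated convergence and \eqref{eq:u0} give $U_{\delta'}(x)\to u_0(x)$.
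\end{proof}

\subsection{The descent inequality}\label{sec:descent}

Put $\vartheta=\zeta(-\varphi/\delta^2)$ and $\tilde u=\vartheta U$. This function is tame and is supported in $\{\varphi\le-\delta^2\}$. Fix $p\ge1$ so large that
\begin{equation}\label{eq:p}
 \eps^{1/3}\bigl(1+\norm\psi_{C^2}+\norm\xi_{C^2}+\norm{\tilde u}_{C^2}\bigr)\le C\delta
 \qquad\text{whenever }\eps\le\delta^p .
\end{equation}

\begin{proposition}[Descent]\label{prop:descent}
Let $\gamma-1\le\delta\le1$ and $0<\eps\le\delta^p$. For every $v\in\V$, the function $v'=(1-\psi)v+\psi\tilde u$ satisfies
\begin{equation}\label{eq:descent}
 L_\gamma(v')\le L_\gamma(v)-\frac{\kappa^2}8\norm{v-u_\eps}_\gamma^\gamma+C\delta\bigl(1+L_\gamma(v)\bigr).
\end{equation}
Moreover, for all $\eps\in(0,1]$ and $\gamma\in[1,2]$,
\begin{equation}\label{eq:vanish}
 \norm{u_\eps-u_0}_\gamma^\gamma\le C\eps^{1/p}.
\end{equation}
\end{proposition}

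\begin{proof}
Since $\gamma-1\le\delta\le1$,
\begin{equation}\label{eq:powers}
 1\le\delta^{1-\gamma}\le\delta^{-\delta}\le2,\qquad
 k^{\gamma-1}=1+O(\delta)\quad\text{for each fixed }k>0 .
\end{equation}
Write $R=\Rop(v)$, $\rho=\Rop(\tilde u)$, $e=v-\tilde u\in\V$ and $\Lambda=1+L_\gamma(v)$. Then $\Lop_\eps e=R-\rho$.

\smallskip\noindent\textbf{Step 1: The residual of $\tilde u$.}
We have
\[
 \rho=\vartheta(\Lop_0U-f)-(1-\vartheta)f-\delta^{-2}\zeta'(-\varphi/\delta^2)\,aU-\eps(\Delta\tilde u+f_1).
\]
By \eqref{eq:U} and \eqref{eq:p}, $|\rho|$ is at most $C\delta$ on $\Omega\setminus S$, at most $C\delta^{-1}$ on $S_-$, and at most $C\delta^{-2}$ on $S_+$. Recall that $|S|\le C\delta^2$ and that $\psi=0$ on $S_+$. Together with \eqref{eq:powers} and \eqref{eq:stab}, this gives
\begin{equation}\label{eq:rho}
 \int\psi|\rho|^\gamma\le C\delta,\qquad\norm\rho_\gamma^\gamma\le C,\qquad
 \norm{e}_\gamma^\gamma+\norm{\Lop_\eps e}_\gamma^\gamma\le C\Lambda .
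\end{equation}

\smallskip\noindent\textbf{Step 2: The bulk residual controls the error and its flux.}
Estimate \eqref{eq:kato} with weight $\psi$, together with \eqref{eq:p} and \eqref{eq:rho}, gives
\[
 \int q|e|^\gamma+\kappa\int\psi|e|^\gamma\le\gamma\int\psi|e|^{\gamma-1}|R-\rho|+C\delta\Lambda .
\]
Let $\lambda=2\delta/\kappa$. Young's inequality gives, for $y,z\ge0$,
\[
 \gamma y^{\gamma-1}z\le\lambda^{\gamma-1}z^\gamma+\frac{\gamma-1}{\lambda}y^\gamma
 \le\lambda^{\gamma-1}z^\gamma+\frac\kappa2y^\gamma .
\]
Insert this with $y=|e|$ and $z=|R-\rho|$, absorb the last term, and multiply by $\lambda^{1-\gamma}\in[\kappa/2,2]$. By \eqref{eq:cut}, $\lambda^{1-\gamma}q\ge(\kappa/6)^{\gamma-1}q^\gamma$. Using \eqref{eq:rho} we obtain
\[
 (\kappa/6)^{\gamma-1}\norm{qe}_\gamma^\gamma+\frac{\kappa^2}4\int\psi|e|^\gamma
 \le2^{\gamma-1}\int\psi|R|^\gamma+C\delta\Lambda .
\]
In particular $\norm{qe}_\gamma^\gamma\le C\Lambda$. By \eqref{eq:powers}, the factors $(\kappa/6)^{\gamma-1}$ and $2^{\gamma-1}$ can therefore be replaced by $1$ at a cost $C\delta\Lambda$. Next, \eqref{eq:kato} with the weight $\xi$ of \eqref{eq:cut} gives
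\[
 \int(1-\psi)|e|^\gamma\le8\delta\norm e_\gamma^{\gamma-1}\norm{\Lop_\eps e}_\gamma+C\delta\norm e_\gamma^\gamma\le C\delta\Lambda .
\]
Combining the last two estimates,
\begin{equation}\label{eq:flux}
 \norm{qe}_\gamma^\gamma+\frac{\kappa^2}4\norm e_\gamma^\gamma\le\int\psi|R|^\gamma+C\delta\Lambda .
\end{equation}

\smallskip\noindent\textbf{Step 3: The residual of $v'$.}
Since $v'=v-\psi e$,
\[
 \Rop(v')=(1-\psi)R+qe+r,\qquad r=\psi\rho+2\eps\nabla\psi\cdot\nabla e+\eps e\Delta\psi .
\]
By \eqref{eq:stab}, \eqref{eq:p} and \eqref{eq:rho}, $\norm r_\gamma^\gamma\le C\delta\Lambda$. Use $|x+y+z|^\gamma\le3^{\gamma-1}(|x|^\gamma+|y|^\gamma+|z|^\gamma)$ and remove the factor $3^{\gamma-1}$ by \eqref{eq:powers}. This gives
\begin{equation}\label{eq:new}
 L_\gamma(v')\le\int(1-\psi)|R|^\gamma+\norm{qe}_\gamma^\gamma+C\delta\Lambda .
\end{equation}

\smallskip\noindent\textbf{Assembly.}
Add \eqref{eq:flux} and \eqref{eq:new}. The terms $\norm{qe}_\gamma^\gamma$, which are in general of order one, cancel:
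\begin{equation}\label{eq:pre}
 L_\gamma(v')+\frac{\kappa^2}4\norm{v-\tilde u}_\gamma^\gamma\le L_\gamma(v)+C\delta\Lambda .
\end{equation}
The choice $v=u_\eps$ shows that $\norm{u_\eps-\tilde u}_\gamma^\gamma\le C\delta$. Hence $\norm{v-u_\eps}_\gamma^\gamma\le2\norm{v-\tilde u}_\gamma^\gamma+C\delta$ for every $v$, and \eqref{eq:descent} follows from \eqref{eq:pre}.

With $\gamma=1$ and $\delta=\eps^{1/p}$, the bound on $u_\eps-\tilde u$ and \eqref{eq:Uu0} give $\norm{u_\eps-u_0}_1\le C\eps^{1/p}$. Both functions are uniformly bounded, so \eqref{eq:vanish} holds for all $\gamma$.
\end{proof}

\subsection{The error floor}\label{sec:floor}

We now show that an unresolved layer much thinner than $\gamma-1$ costs more than a layer of width $\gamma-1$.

\begin{proposition}[Floor]\label{prop:floor}
Suppose that a layer is present. There is $c_1>0$ with the following property. Let $\delta=\gamma-1>0$, $\eps\le\delta^p$ and $w=\psi\tilde u$. If $v\in\V$ satisfies
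\[
 L_\gamma(v)\le L_\gamma(w)+\delta,\qquad\eps\norm{\Delta v}_\gamma\le\delta,
\]
then $\norm{v-u_0}_\gamma^\gamma\ge c_1\delta$.
\end{proposition}

\begin{proof}
Estimate \eqref{eq:new} for the trial function $0$, with Proposition~\ref{prop:cut}, gives
\[
 L_\gamma(w)\le(3/\delta)^{\delta}\int q|U|^\gamma+C\delta .
\]
By \eqref{eq:U}, $\dv(\bb|U|^\gamma)$ is uniformly bounded. Since $q=\bb\cdot\nabla(1-\psi)$, integration by parts and \eqref{eq:Uu0} give
\[
 \int q|U|^\gamma=\int_{\partial\Omega}(1-\psi)|U|^\gamma\,\bb\cdot\bn-\int(1-\psi)\dv(\bb|U|^\gamma)
 \le J_\gamma+C\delta .
\]
Thus $L_\gamma(v)\le\delta^{-\delta}J_\gamma+C\delta$. Moreover $\norm{\Lop_0v-f}_\gamma\le L_\gamma(v)^{1/\gamma}+C\delta$. As $J_\gamma$ is bounded above and below, it follows that
\begin{equation}\label{eq:L0}
 \norm{\Lop_0v-f}_\gamma^\gamma\le\delta^{-\delta}J_\gamma+C\delta\le\exp(C\delta)\,\delta^{-\delta}J_\gamma .
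\end{equation}

Apply \eqref{eq:green} to $v-U_{\delta'}$, use H\"older's inequality, and let $\delta'\to0$. Since $v=0$ on $\partial\Omega$, Proposition~\ref{prop:outer} gives the trace inequality
\begin{equation}\label{eq:trace}
 J_\gamma\le\gamma\,\norm{\Lop_0v-f}_\gamma\,\norm{v-u_0}_\gamma^{\gamma-1},
\end{equation}
which is valid for all $v\in\V$ and $\gamma\in[1,2]$. Raise it to the power $\gamma=1+\delta$, insert \eqref{eq:L0}, and use $\gamma^\gamma\le\exp(2\delta)$. After division by $J_\gamma$ we have
\[
 J_\gamma^{\delta}\le\exp(C\delta)\,\delta^{-\delta}\norm{v-u_0}_\gamma^{\gamma\delta}.
\]
Taking the power $1/\delta$ gives $\norm{v-u_0}_\gamma^\gamma\ge\exp(-C)J_\gamma\delta$.
\end{proof}

\subsection{Main two-sided bound}\label{sec:main}

\begin{theorem}[\textbf{Error at approximately stationary points}]\label{thm:main}
Assume \eqref{eq:coer}. There are $C,\alpha>0$ such that, for all $\eps\in(0,1]$, $\gamma\in[1,2]$, $M\ge1$ and $v\in\V$,
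\begin{equation}\label{eq:upper}
 \norm{v-u_\eps}_\gamma^\gamma\le C\bigl(\gamma-1+G_M(v)+M^{-\alpha}\bigr).
\end{equation}
If a layer is present, there is also $c_*>0$ such that, for the same range of parameters,
\begin{equation}\label{eq:lower}
 \norm{v-u_\eps}_\gamma^\gamma\ge c_*(\gamma-1)-\bigl(G_M(v)+M^{-\alpha}+\eps^\alpha+\eps\norm{\Delta v}_\gamma\bigr).
\end{equation}
\end{theorem}

\begin{proof}
The functions $\psi$ and $\psi\tilde u/\varphi$ are tame and compactly supported in $Q$. Since $u_\eps$ vanishes on $\partial\Omega$, the quotient $u_\eps/\varphi$ has an extension $\chi_\eps$ to $\T$ with
\[
 \norm{\chi_\eps}_{C^s}\le C\norm{u_\eps}_{C^{s+1}}\le C\eps^{-s-1},
\]
by \eqref{eq:schauder}. Hence there are $C_1\ge1$ and $p_1\ge p$ such that, for $\delta\le1$ and $M\ge C_1\delta^{-p_1}$, the set $\mathcal A_M$ contains
\[
 (\psi,\psi\tilde u/\varphi),\qquad(1,\psi\tilde u/\varphi),\qquad\text{and, if }\eps>\delta^p,\quad(1,\chi_\eps).
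\]
Put $\alpha=1/p_1$.

\smallskip\noindent\textbf{Upper bound.}
Let $\delta=\max\{\gamma-1,(C_1/M)^\alpha\}$. By \eqref{eq:stab} we always have $\norm{v-u_\eps}_\gamma^\gamma\le\kappa^{-2}L_\gamma(v)$. If $\delta>1$, then \eqref{eq:upper} follows from \eqref{eq:LG}. If $\delta\le1$ and $\eps>\delta^p$, the third pair gives $L_\gamma(v)\le G_M(v)$, and \eqref{eq:upper} follows again. In the remaining case, the first pair and Proposition~\ref{prop:descent} give
\[
 \frac{\kappa^2}8\norm{v-u_\eps}_\gamma^\gamma\le G_M(v)+C\delta\bigl(1+L_\gamma(v)\bigr)\le CG_M(v)+C\delta,
\]
where we used \eqref{eq:LG}.

\smallskip\noindent\textbf{Lower bound.}
Let $\delta=\gamma-1$. We may assume that the bracket in \eqref{eq:lower} is less than $c_*\delta$, since otherwise there is nothing to prove. If $c_*\le C_1^{-\alpha}$, then $M\ge C_1\delta^{-p_1}$ and $\eps^{1/p}\le\eps^\alpha\le c_*\delta\le\delta$. The second pair gives $L_\gamma(v)\le L_\gamma(\psi\tilde u)+\delta$, so Proposition~\ref{prop:floor} applies. With \eqref{eq:vanish},
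\[
 \norm{v-u_\eps}_\gamma^\gamma\ge\tfrac12\norm{v-u_0}_\gamma^\gamma-\norm{u_\eps-u_0}_\gamma^\gamma
 \ge(c_1/2-Cc_*)\delta .
\]
This is at least $c_*\delta$ when $c_*$ is small enough.
\end{proof}

Note that $(\gamma-1)^{1/\gamma}$ is comparable to $\gamma-1$, so the norm itself has a floor of the same order. The theorem does not refer to an architecture. Its first consequence covers, for example, the classes $\Sigma_j$ of functions $\varphi N$, where $N$ is a shallow $\tanh$ network with width and weights bounded by $j$.

\begin{corollary}[Arbitrary trial classes]\label{cor:any}
Let $\Sigma_1\subset\Sigma_2\subset\cdots$ be $C^2$-compact subsets of $\V$ whose union is dense in $H^1_0(\Omega)$. Let $v_{j,\eps}$ minimise $L_\gamma$ over $\Sigma_j$. If a layer is present, then
\[
 c_*(\gamma-1)\le\liminf_{j\to\infty}\liminf_{\eps\to0}\norm{v_{j,\eps}-u_\eps}_\gamma^\gamma
 \le\limsup_{j\to\infty}\limsup_{\eps\to0}\norm{v_{j,\eps}-u_\eps}_\gamma^\gamma\le C(\gamma-1).
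\]
\end{corollary}

\begin{proof}
As $\eps\to0$, $L_\gamma$ converges to $L^0_\gamma(v)=\norm{\Lop_0v-f}_\gamma^\gamma$ uniformly on $C^2$-bounded sets. For fixed $j$ and $M$ we therefore have $\eps\norm{\Delta v_{j,\eps}}_\gamma\to0$ and
\[
 \limsup_{\eps\to0}G_M(v_{j,\eps})\le\min_{\Sigma_j}L_\gamma^0-\inf_\V L_\gamma^0 .
\]
The right-hand side tends to zero as $j\to\infty$, because $L^0_\gamma$ is continuous on $H^1_0(\Omega)$. Apply Theorem~\ref{thm:main} and let $M\to\infty$.
\end{proof}

\begin{remark}[The coefficient condition]
Condition \eqref{eq:coer} cannot be replaced by $c>0$ and $c-\frac12\dv\bb>0$. On the ball $\{|x|<r\}$ take $\bb=x$, $c=d$ and $f_\eps=1$. Then
\[
 u_\eps=d^{-1}\bigl(1-\exp((|x|^2-r^2)/(2\eps))\bigr)\to1/d .
\]
Since $\Lop_0v=\dv(xv)$, we have $\int\Rop(\varphi\chi)=-|\Omega|+O(\eps M)$ whenever $\norm\chi_{C^s}\le M$. Jensen's inequality and $L_\gamma(0)=|\Omega|$ give $G_M(0)\le C\eps M$. Thus \eqref{eq:upper} fails for $\gamma=1$ and $v=0$.
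\end{remark}

\subsection{Convergence of training}\label{sec:train}

In this subsection constants may also depend on the network $N$ and on $\omega$.

\begin{theorem}[\textbf{Sharp P\'eclet-uniform training error}]\label{thm:sgd}
Assume \eqref{eq:coer}. For every sufficiently small $\omega>0$ there are $C,\beta>0$ such that the output of Algorithm~\ref{alg} satisfies
\[
 \E\norm{v_m-u_\eps}_\gamma^\gamma\le C(\gamma-1+m^{-\beta})\qquad\text{for }0<\eps\le1,
\]
for all $m$, all $\gamma\in[1,2]$ and all $\Theta_0\in\mathcal P$. If a layer is present, then also
\[
 \E\norm{v_m-u_\eps}_\gamma^\gamma\ge c_*(\gamma-1)-Cm^{-\beta}\qquad\text{for }0<\eps\le1/m .
\]
The same bounds hold, without expectation, for every global minimiser of $F$ over $\mathcal P$.
\end{theorem}

\begin{proof}
We show that the stationarity gap is small for $M=h^{-1/2}$.

Sobolev embedding gives $\norm A_{C^3}\le C\norm A_{H^s}\le Ch^{-s}\norm A_{s,h}$, and likewise for $B$. Hence $R$, $\nabla_xR$, $\nabla_\Theta R$ and the operator norm of $\nabla_\Theta^2R$ are bounded on $\bar Q\times\mathcal P$ by a constant times a fixed power of $1/h$, independently of $n$ and $\eps$. Let $H=Ch^{-p_2}\ge1$, with $C$ and $p_2$ large enough for the finitely many bounds below. On $\mathcal P$ we then have $0\le F\le H$, $|Z|\le H$ and $\norm{\Delta v_\Theta}_\gamma\le H$, and $F$ is $H$-Lipschitz. By \eqref{eq:quad},
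\begin{equation}\label{eq:FL}
 |F(\Theta)-L_\gamma(v_\Theta)|\le Hm^{-1/d}.
\end{equation}
Put $\bar Z(\Theta)=\int Z(x,\Theta)\,d\mu(x)$. Convexity of $|t|^\gamma$ and Taylor's formula for $R$ give
\begin{equation}\label{eq:weak}
 F(\Theta')\ge F(\Theta)+\langle\bar Z(\Theta),\Theta'-\Theta\rangle-\tfrac H2|\Theta'-\Theta|^2,
 \qquad\Theta,\Theta'\in\mathcal P .
\end{equation}

\smallskip\noindent\textbf{Step 1: Near-stationarity of the iterates.}
This step is the Moreau envelope argument of Davis and Drusvyatskiy~\cite{dd}. For $\Theta\in\mathcal P$ let
\[
 \hat F(\Theta)=\min_{\Theta'\in\mathcal P}\bigl[F(\Theta')+H|\Theta'-\Theta|^2\bigr]\in[0,H].
\]
By \eqref{eq:weak} the bracket is strongly convex. Denote its minimiser by $\hat\Theta$, and put $D(\Theta)=|\hat\Theta-\Theta|$. From $\hat F(\Theta)\le F(\Theta)$ and \eqref{eq:weak} we get $\langle\bar Z(\Theta),\hat\Theta-\Theta\rangle\le-\frac H2D(\Theta)^2$. The projection onto $\mathcal P$ is nonexpansive, so
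\begin{align*}
 \E\bigl[\hat F(\Theta_{j+1})\,\big|\,\Theta_j\bigr]
 &\le F(\hat\Theta_j)+H\int\bigl|\hat\Theta_j-\Theta_j+m^{-1/2}Z(x,\Theta_j)\bigr|^2\,d\mu(x)\\
 &\le\hat F(\Theta_j)-H^2m^{-1/2}D(\Theta_j)^2+H^3/m .
\end{align*}
Taking expectations and summing over $j$ gives
\begin{equation}\label{eq:D}
 \frac1m\sum_{j=0}^{m-1}\E D(\Theta_j)^2\le2Hm^{-1/2}.
\end{equation}

\smallskip\noindent\textbf{Step 2: Near-optimality of the output layer.}
Let $\Theta=(\theta,A,B)$ and $\Theta'=(\theta,A',B')$ belong to $\mathcal P$. Let $\hat\theta$ be the first component of $\hat\Theta$, and put $\Theta''=(\hat\theta,A',B')$. The residual is affine in $(A,B)$, so $F$ is convex on the segment from $\hat\Theta$ to $\Theta''$. The minimality of $\hat\Theta$ and the bound $\operatorname{diam}\mathcal P\le4/h$ therefore give
\[
 F(\hat\Theta)-F(\Theta'')\le2H\langle\hat\Theta-\Theta,\Theta''-\hat\Theta\rangle\le8HD(\Theta)/h .
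\]
Both $|\Theta-\hat\Theta|$ and $|\Theta'-\Theta''|$ are at most $D(\Theta)$. The Lipschitz bound and \eqref{eq:FL} yield
\begin{equation}\label{eq:head}
 L_\gamma(v_\Theta)-L_\gamma(v_{\Theta'})\le10HD(\Theta)/h+2Hm^{-1/d}.
\end{equation}

\smallskip\noindent\textbf{Step 3: The output layer realises the cutoffs.}
Let $(\psi,\chi)\in\mathcal A_M$, and put $A_1=(1-\psi)A$ and $B_1=(1-\psi)B+\chi$. Then
\[
 v_1:=(1-\psi)v_\Theta+\varphi\chi=\varphi\bigl(A_1N(\cdot;\theta)+B_1\bigr).
\]
In Leibniz' formula for $h^{|\nu|}\partial^\nu A_1$, each derivative falling on $\psi$ comes with a factor $h$. Since $0\le1-\psi\le1$, this gives $\norm{A_1}_{s,h}\le(1+ChM)\norm A_{s,h}$. The same holds for $(1-\psi)B$, and $\norm\chi_{s,h}\le CM$. As $hM=h^{1/2}$, there is a constant $C_2$ such that
\[
 \norm{A_1}_{s,h},\ \norm{B_1}_{s,h}\le(th)^{-1},\qquad t:=(1+C_2h^{1/2})^{-1}.
\]
Fourier truncation $P_n$ does not increase $\norm\cdot_{s,h}$. Hence $\Theta'=(\theta,tP_nA_1,tP_nB_1)$ belongs to $\mathcal P$.

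Since $s>d/2+3$, we have $\norm{w-P_nw}_{C^2}\le Cn^{-1}\norm w_{H^s}$. So $\norm{v_1}_{C^2}$ and $n\norm{v_{\Theta'}-tv_1}_{C^2}$ are bounded by a constant times a fixed power of $1/h$. Using also the convexity of $L_\gamma$, we obtain
\[
 L_\gamma(v_{\Theta'})\le L_\gamma(tv_1)+H/n\le L_\gamma(v_1)+(1-t)L_\gamma(0)+H/n .
\]
Combine this with \eqref{eq:head} and take the supremum over $\mathcal A_M$:
\begin{equation}\label{eq:gap}
 G_M(v_\Theta)\le Ch^{1/2}+10HD(\Theta)/h+3Hm^{-1/d}.
\end{equation}

\smallskip\noindent\textbf{Assembly.}
By \eqref{eq:D} and \eqref{eq:gap},
\[
 \E G_M(v_m)\le C\bigl(h^{1/2}+H^{3/2}h^{-1}m^{-1/4}+Hm^{-1/d}\bigr).
\]
Here $h=m^{-\omega}$, and $p_2$ does not depend on $\omega$. For small $\omega$ the right-hand side is therefore at most $Ch^{1/2}$. If $\eps\le1/m$, then also $\eps\norm{\Delta v_m}_\gamma\le H/m\le Ch^{1/2}$. Taking expectations in Theorem~\ref{thm:main} proves both bounds with $\beta=\alpha\omega/2$. At a global minimiser of $F$ we have $D(\Theta)=0$, and \eqref{eq:gap} gives the last assertion.
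\end{proof}

\begin{remark}[Reading the bound]
When a layer is present, the worst error over $\eps\in(0,1]$ behaves as follows as $m\to\infty$.
\begin{center}
\begin{tabular}{ll}
\hline
Exponent & $\sup_\eps\E\norm{v_m-u_\eps}_\gamma^\gamma$\\
\hline
fixed $\gamma\in(1,2]$ & comparable to $\gamma-1$; no convergence\\
$\gamma=1+1/\log m$ & comparable to $1/\log m$\\
$\gamma=1$ & $O(m^{-\beta})$\\
\hline
\end{tabular}
\end{center}
The lower bounds hold for global minimisers too, so a more accurate optimiser does not remove them. They concern thinner layers than the marginally resolved ones tested in~\cite{singh}, and do not conflict with the accuracy reported there. The analysis of~\cite{singh} excludes $\gamma=1$ because $L^1$ does not embed in $H^{-1}$. That embedding is not needed here.
\end{remark}

\section{The $L^1$ Finite Element Method}\label{sec:fem}

At $\eps=0$ and $\gamma=1$, duality gives an estimate with an explicit constant and no assumption on the boundary. In this section $\Omega$ is any bounded open set on whose closure \eqref{eq:coer} holds, and $u_0$ is given in $\Omega$ by \eqref{eq:u0}. Put
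\[
 L(v)=\norm{\Lop_0v-f}_1,\qquad L_*=\inf\{L(v):v\in W_0^{1,1}(\Omega)\}.
\]
For a finite-dimensional space $V_h\subset W_0^{1,1}(\Omega)$, let $u_h$ be any minimiser of $L$ over $V_h$. The Dirichlet condition is thus imposed on the whole boundary, as in~\cite{guermond,gp}.

\subsection{Selection of the viscosity solution}

\begin{theorem}[\textbf{$L^1$ selection}]\label{thm:select}
Every $v\in W_0^{1,1}(\Omega)$ satisfies
\begin{equation}\label{eq:select}
 \kappa\norm{v-u_0}_1\le\int(1-e^{-\kappa\tau_+})\,|\Lop_0v-f|\le L(v)-L_* .
\end{equation}
Consequently, if every element of $W_0^{1,1}(\Omega)$ is a limit of elements of $V_h$ as $h\to0$, then $u_h\to u_0$ in $L^1(\Omega)$ and $\bb\cdot\nabla u_h\to\bb\cdot\nabla u_0$ in $L^1_{\rm loc}(\Omega)$.
\end{theorem}

\begin{proof}
By density we may assume $v\in C_c^\infty(\Omega)$. Put $R=\Lop_0v-f$. Integration along streamlines shows that $v-u_0$ is given by \eqref{eq:u0} with $R$ in place of $f$. The substitution $x=Y_ty$ maps $\Omega\cap\{\tau_+>t\}$ onto $\Omega\cap\{\tau_->t\}$, with Jacobian $\exp\int_0^t\dv\bb(Y_ry)\,dr$. By \eqref{eq:coer},
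\[
 \norm{v-u_0}_1\le\int|R(y)|\int_0^{\tau_+(y)}e^{-\kappa t}\,dt\,dy .
\]
This is the first inequality.

The number $L_*$ is the $L^1$ distance from $f$ to $\Lop_0C_c^\infty(\Omega)$. By the Hahn--Banach theorem there is a function $z$ with $|z|\le1$ that annihilates this space and satisfies $\int zf=L_*$. Let $\phi$ be smooth and compactly supported in the open set $\Omega\cap\{\tau_+>t\}$. Solve $\partial_r\phi_r+\Lop_0\phi_r=0$ with $\phi_0=\phi$. For $0\le r\le t$ the support of $\phi_r$ stays in $\Omega$, so $\int z\phi_r$ is constant. The same substitution as above gives
\[
 \Bigl|\int z\phi\Bigr|=\Bigl|\int z\phi_t\Bigr|\le\norm{\phi_t}_1\le e^{-\kappa t}\norm\phi_1 .
\]
As $\phi$ and $t$ are arbitrary, $|z|\le e^{-\kappa\tau_+}$ almost everywhere. The second inequality follows from $L(v)-L_*=\int(|R|+zR)$.

Under the approximation hypothesis, $L(u_h)\to L_*$. Since $\tau_+$ is bounded below on compact subsets of $\Omega$, both convergence statements follow from \eqref{eq:select}.
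\end{proof}

\subsection{The optimal rate}

The next theorem covers the rectangle and convection field used in~\cite{singh}.

\begin{theorem}[\textbf{First-order convergence}]\label{thm:fem}
Let $\Omega$ be a convex polytope, and let $\bb$ be constant and parallel to no facet. Let $V_h$ be the Lagrange space of fixed degree $k\ge1$, with zero boundary values, on a shape-regular simplicial mesh of maximal diameter $h\le1$. Then
\[
 \norm{u_h-u_0}_1\le Ch .
\]
If the meshes are quasi-uniform and a layer is present, then $\norm{v_h-u_0}_1\ge h/C$ for all $v_h\in V_h$ and all small $h$. The constants may depend on $k$ and on the mesh regularity.
\end{theorem}

\begin{proof}
Write $\Omega=\bigcap_i\{d_i>0\}$, where the affine function $d_i$ is the signed distance to the hyperplane of the $i$th facet. In $\Omega$, the function $\tau_-$ is the minimum of $d_i/(\bb\cdot\nabla d_i)$ over the inflow facets. Hence $u_0$ extends to a Lipschitz function on $\bar\Omega$ which vanishes on those facets. Its second derivatives are bounded off finitely many hyperplanes. The elements meeting these hyperplanes have total volume $O(h)$, so the nodal interpolant satisfies
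\begin{equation}\label{eq:interp}
 \norm{u_0-I_hu_0}_{W^{1,1}}+\norm{u_0-I_hu_0}_\infty\le Ch .
\end{equation}
Inequality \eqref{eq:green}, applied to $v-u_0$ with $v\in C_c^\infty(\Omega)$, gives $L_*\ge J_1$. By \eqref{eq:select} it suffices to find $w_h\in V_h$ with $L(w_h)\le J_1+Ch$.

For each outflow facet let $E_i=\exp(-d_i/(\lambda h))$, where $\lambda\ge1$. On an element, $E_i$ varies by a factor of at most $3$. Therefore, with constants independent of $\lambda$,
\[
 \bb\cdot\nabla E_i\ge\frac{E_i}{C\lambda h},\qquad|\nabla(E_i-I_hE_i)|\le\frac{CE_i}{\lambda^2h}.
\]
Fix $\lambda$ so large that $\bb\cdot\nabla I_hE_i\ge0$ for all outflow facets. Put
\[
 E=\sum_iE_i,\qquad W=1-\prod_i(1-E_i),\qquad w_h=I_h\bigl(u_0(1-W)\bigr).
\]
Then $0\le W\le E$ and $\int E\le Ch$. Since $W=1$ on the outflow facets, $w_h\in V_h$.

Two distinct outflow facets are not parallel, so $\int E_iE_j\le Ch^2$ for $i\ne j$. Also $|\nabla I_h(W-E)|\le Ch^{-1}\sum_{i\ne j}E_iE_j$. Thus the negative part of $\bb\cdot\nabla I_hW$ has integral $O(h)$.

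Let $x$ lie in an element of diameter $h_T$. On that element the nodal values of $(u_0-u_0(x))W$ are $O(h_TE(x))$, so the gradient of their interpolant is $O(E(x))$. It follows that
\[
 \Lop_0w_h-f=\Lop_0(I_hu_0-u_0)-u_0\,\bb\cdot\nabla I_hW+O(E).
\]
Using \eqref{eq:interp} and integrating by parts, we find
\[
 L(w_h)\le\int|u_0|\,\bb\cdot\nabla I_hW+Ch=J_1-\int I_hW\;\bb\cdot\nabla|u_0|+Ch\le J_1+Ch .
\]

For the lower bound let $\Omega_h$ be the union of the elements meeting $\partial\Omega$, so that $|\Omega_h|\le Ch$. Since $v_h$ vanishes on $\partial\Omega$, the inverse trace inequality and \eqref{eq:interp} give
\[
 \norm{I_hu_0}_{L^1(\partial\Omega)}\le Ch^{-1}\norm{I_hu_0-v_h}_{L^1(\Omega_h)}
 \le Ch^{-1}\norm{u_0-v_h}_1+Ch .
\]
The left-hand side tends to $\norm{u_0}_{L^1(\partial\Omega)}>0$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

For an unresolved layer, the exponent $\gamma$ acts like an artificial diffusion of size $\gamma-1$. The exponent $\gamma=1$ is special for the following reason. The $L^1$ cost of a monotone layer is, to leading order, independent of its width. A residual placed upstream is damped by the reaction before it reaches the boundary. The cheapest way to meet the outflow condition is therefore to solve the equation correctly in the bulk. Theorems~\ref{thm:main} and~\ref{thm:sgd} make this quantitative, uniformly in $\eps$.

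The results have definite limits. Errors are measured in $L^\gamma$, since a function that leaves the layer unresolved cannot be close to $u_\eps$ in $H^1$. The dependence on $\gamma$ is sharp, but the exponents $\alpha$ and $\beta$ are small and have not been optimised. The training guarantee rests on the output layer in \eqref{eq:net}: the inner network is trained, but the proof does not need it to learn anything. For plain networks we have only Corollary~\ref{cor:any}, which concerns minimisers. Squared boundary penalties are not analysed, and no numerical experiments are reported.

\subsection*{Future work}
It remains to find the best value of $\beta$ at $\gamma=1$, and to decide whether the output layer can be dispensed with. It is also open whether $L^1$ finite element minimisers converge at a higher order away from the outflow boundary.

\end{document}
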